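\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{them}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Memoryless Lipschitz Relative-State Protocols Need a Layered Compass to Agree on All Rooted Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which local rules bring single-integrator agents in $\R^d$ to agreement on every directed, uniformly jointly quasi-strongly connected network, whatever its size. The rules are memoryless, locally Lipschitz functions of the relative states, and they may differ between agents. Strict forms of the convex hull condition and of the supporting hyperrectangle, or compass, condition are known to be sufficient. We prove a converse. Every protocol that achieves stable agreement on all such networks obeys a \emph{layered compass}: a common set of at most $2d$ directions, arranged along a flag of subspaces, in which a leading agent cannot advance. For globally Lipschitz rules, a strict layered compass gives exponential agreement. This yields the exact threshold of added linear gain above which such a protocol agrees and below which it fails. If there are $M$ rules, the in-degrees are at most $\Delta$, and an agent with one neighbor heads straight for it, then the lack of a layered compass is exposed by a periodic network of at most $3d+\Delta+M+1$ agents. For instance, fifteen agents in $\R^3$ that move toward the centers of their bounding boxes can diverge under arbitrarily small compass errors. Cooperative--antagonistic networks are also treated: stable bipartite agreement on all structurally balanced networks of the above type forces a layered hyperrectangle.
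\end{abstract}

\section{Introduction}

Distributed coordination of multi-agent systems is used in vehicle formations, sensor networks and models of opinion formation, and many of its algorithms are built on an agreement protocol \cite{JLM,OFM}. Such a protocol is designed before the network is known. It is expected to work for any number of agents and for any directed, time-varying interaction graph with enough connectivity.

The required connectivity is well understood. Moreau \cite{Moreau} in discrete time, and Lin, Francis and Maggiore \cite{LFM} in continuous time, considered nonlinear agents that move strictly into the convex hull of their neighborhood. They showed that uniform agreement is then equivalent to uniform joint quasi-strong connectivity. The necessity in these theorems concerns the graph. The geometric condition on the local rule is a hypothesis, as it is in later convergence criteria such as \cite{Lorenz,Thunberg}.

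Meng, Shi and Johansson \cite{MSJ} showed that this hypothesis can be weakened when the agents share reference directions. With a compass, an agent may move into the axis-aligned hyperrectangle that supports its neighborhood, which is larger than the convex hull. In discrete time, boxes and other polytopes with fixed normals appear in the work of Angeli and Bliman \cite{AB}. In \cite{MSJ} the compass is presented as the price of leaving the convex hull, and the effect of mismatched compasses is left open. This raises a basic question. Is a compass only one device among many, or does every protocol that works have one?

In this paper, we show that every such protocol has one, once compasses are allowed to have layers and non-orthogonal directions. We consider single integrators with memoryless, locally Lipschitz rules that depend on the relative states. No symmetry, homogeneity or Lyapunov function is assumed. The main results are the following.
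\begin{itemize}
\item Suppose a single follower converges stably to a resting leader. Then either the protocol obeys a layered compass, or some network reproduces its own configuration at any prescribed scale. Hence every protocol that achieves stable agreement on all uniformly jointly quasi-strongly connected networks obeys a layered compass (Theorem~\ref{thm1}). Under the same supposition, one layer suffices if and only if the overshoot is bounded independently of the network (Theorem~\ref{thm3}).

\item For globally Lipschitz rules, a strict layered compass is necessary and sufficient for agreement that survives a small reduction of the linear gain. The exact gain margin is the best strictness constant of a compass (Theorem~\ref{thm2}).

\item Suppose there are finitely many rules, the in-degrees are bounded, and an agent with one neighbor heads straight for it. Then the lack of a layered compass already destroys agreement in a network whose size is linear in the dimension, the degree and the number of rules, however slight the violation (Theorem~\ref{thm4}).
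\end{itemize}
We apply these results to mismatched compasses and to the antagonistic interactions of \cite{Altafini}.

The closest negative results that we know concern particular linear protocols or other models. Ahn, Trinh and Lee \cite{Ahn} study the linear protocol with misaligned frames on a fixed graph. Tegling, Bamieh and Sandberg \cite{Tegling} show that linear higher-order protocols can lose stability as the network grows. Izumi et al.\ \cite{Izumi} study the compass errors that two oblivious robots can tolerate when gathering. One ingredient of our proof comes from a different field. Our safe directions are the analogue of the stable directions of Bollob\'as, Smith and Uzzell \cite{BSU}, who showed that a planar monotone cellular automaton can grow from a finite seed when an open semicircle contains no stable direction. Lemma~\ref{lem:growth} adapts that idea. An automaton creates new sites for free, whereas a network has a fixed number of agents and must remain connected. Most of our work goes into turning growth into a periodic motion of finitely many agents, and into bounding their number.

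Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:model} introduces the model and layered compasses. Section~\ref{sec:results} states the results. Their proofs occupy Sections~\ref{sec:without}--\ref{sec:cor}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convex analysis}

We write $B(z,R)$ for the closed Euclidean ball, $\co K$ for the convex hull of $K$, and $\overline K$ for its closure. A \emph{direction} is a unit vector. A finite set $U$ \emph{positively spans} a subspace $E$ if $E$ is the set of nonnegative combinations of $U$. In that case there are weights $\mu_u>0$ and a constant $c_U>0$ with
\begin{equation}\label{eq:span}
\sum_{u\in U}\mu_u=1,\qquad \sum_{u\in U}\mu_u u=0,\qquad \max_{u\in U}\ip{u}{v}\ge c_U\|v\|\quad (v\in E).
\end{equation}
The next lemma follows from the separation theorem and Carath\'eodory's theorem \cite{Rock}. For (ii), take a minimal subset whose convex hull contains the origin.

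\begin{lem}\label{lem:convex}
Let $S$ be a compact, possibly empty, set of directions in $\R^d$.
\begin{enumerate}
\item[(i)] If $0\notin\co S$, there is $e\in\R^d$ with $\ip{e}{u}<-1$ for all $u\in S$.
\item[(ii)] If $0\in\co S$, some $U\subset S$ positively spans a subspace $E\ne\{0\}$ and has $|U|=\dim E+1$.
\item[(iii)] If no finite subset of $S$ positively spans $\R^d$, there is a direction $e$ with $\ip{e}{u}\le0$ for all $u\in S$.
\end{enumerate}
\end{lem}

\subsection{Graph theory}

A \emph{root} of a directed graph is a node with a directed path to every other node. The graph is \emph{quasi-strongly connected}, or rooted, if it has a root. It is \emph{complete} if every ordered pair of distinct nodes is an arc.

\subsection{Dini derivatives}

If $\varphi_1,\dots,\varphi_n$ are continuous and piecewise $C^1$, the upper right Dini derivative $D^+\max_i\varphi_i$ is the largest right derivative among the functions that attain the maximum \cite{Danskin}.

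\section{Multi-agent Network Model}\label{sec:model}

\subsection{Nonlinear multi-agent dynamics}

Fix a dimension $d\ge1$ and an in-degree bound $\Delta\in\{1,2,\dots\}\cup\{\infty\}$. A \emph{rule} $f$ consists of a locally Lipschitz map $f_k:(\R^d)^k\to\R^d$ for each integer $1\le k\le\Delta$. We write $f(y)$ for $f_k(y_1,\dots,y_k)$. A rule is \emph{globally Lipschitz} if each $f_k$ is. A \emph{protocol} $\F$ is a nonempty set of rules. It may be a single rule, or it may describe a population with different gains or different frames.

A \emph{network} has agents $1,\dots,n$. Agent $i$ has a state $x_i\in\R^d$, a fixed rule $f^i\in\F$, and a piecewise constant ordered list $\N_i(t)$ of at most $\Delta$ distinct other agents. The dynamics are
\begin{equation}\label{eq:sys}
\dot x_i=f^i\big((x_j-x_i)_{j\in\N_i(t)}\big),\qquad \dot x_i=0\ \text{ if $\N_i(t)$ is empty}.
\end{equation}

\subsection{Interaction graph}

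The interaction graph at time $t$ has an arc $(j,i)$ whenever $j\in\N_i(t)$. The \emph{joint graph} of a time interval is the union of these graphs over the interval.

\begin{defn}
A network is \emph{admissible} if there are $\tau_d,T_c>0$ such that $[0,\infty)$ splits into intervals of length at least $\tau_d$ on which all lists are constant, and the joint graph of $[t,t+T_c)$ is quasi-strongly connected for every $t\ge0$.
\end{defn}

These are the dwell time and uniform joint quasi-strong connectivity conditions of \cite{LFM,MSJ}.

\subsection{Safe directions and layered compasses}

A direction $u$ is \emph{safe} for $\F$ if, for all $f\in\F$ and all $y=(y_1,\dots,y_k)$,
\[
\ip{u}{y_j}\le0\ \text{ for all } j\quad\Longrightarrow\quad \ip{u}{f(y)}\le0 .
\]
Thus an agent that leads its neighbors in a safe direction does not advance in that direction. Let $S=S(\F)$ be the set of safe directions. By Farkas' lemma, every direction is safe exactly when $f(y)$ always lies in the cone generated by $y_1,\dots,y_k$. This is the \emph{convex hull condition}. The non-strict hyperrectangle condition of \cite{MSJ} says that the $2d$ signed coordinate directions are safe.

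\begin{defn}\label{def:compass}
A \emph{layered compass} is an orthogonal decomposition $\R^d=E_1\oplus\dots\oplus E_r$ into nonzero subspaces, together with finite sets $U_l$ of directions that positively span $E_l$. Put $W_l=E_l\oplus\dots\oplus E_r$. A protocol \emph{obeys} the compass \emph{with margin} $\gamma\in\R$ if, for all $l$, all $u\in U_l$, all $f\in\F$ and all $y_1,\dots,y_k\in W_l$,
\begin{equation}\label{eq:compass}
\ip{u}{y_j}\le0\ \text{ for all } j\quad\Longrightarrow\quad \ip{u}{f(y)}\le\gamma\sum_{j}\ip{u}{y_j}.
\end{equation}
When no margin is mentioned, it is $0$. A compass obeyed with a positive margin is called \emph{strict}.
\end{defn}

The directions of the first layer are safe. Those of a later layer need only be safe once the earlier layers have agreed. For finite $\Delta$, the strict tangent cone condition of \cite[Assumption~3]{MSJ} is, up to a factor $\Delta$ in the constant, the case $r=1$, $\gamma>0$ with $U_1$ the set of signed coordinate directions. A rule satisfying the convex hull condition obeys every compass, and so it needs no instrument.

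\subsection{Agreement metrics}

Let $D(x)=\max_{i,j}\|x_i-x_j\|$.

\begin{defn}\label{def:agree}
$\F$ is an \emph{agreement protocol} if the following holds on every admissible network. All solutions exist for $t\ge0$ and satisfy $D(x(t))\to0$, and $\sup_{t\ge0}D(x(t))$ is arbitrarily small when $D(x(0))$ is small enough.
\end{defn}

Applied to one follower and one resting leader, this definition implies the following assumption.

\begin{assum}\label{as:track}
For every $f\in\F$, the origin is globally asymptotically stable for $\dot y=-f_1(y)$.
\end{assum}

\begin{defn}
For $\lambda>0$, a \emph{$\lambda$-cycle} is a solution of \eqref{eq:sys} on an interval $[0,T]$, with finitely many switchings and a complete joint graph, such that $D(x(0))>0$ and, for some $b\in\R^d$,
\[
x_i(T)=\lambda x_i(0)+b,\qquad i=1,\dots,n.
\]
\end{defn}

Repeating the switching of a cycle periodically gives an admissible network. For a $1$-cycle, $D(x(mT))=D(x(0))$ for all $m\in\mathbb N$, so agreement fails. If the rules are positively homogeneous of degree one, a $\lambda$-cycle gives $D(x(mT))=\lambda^mD(x(0))$.

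\section{Main Results}\label{sec:results}

\subsection{Cooperative networks}

Our first result is the converse of the compass theorem.

\begin{them}\label{thm1}
Let Assumption~\ref{as:track} hold. Then exactly one of the following is true.
\begin{enumerate}
\item[(a)] $\F$ obeys a layered compass. The compass can then be chosen with at most $2d$ directions in total.
\item[(b)] $\F$ has a $\lambda$-cycle for every $\lambda>0$.
\end{enumerate}
In particular, every agreement protocol obeys a layered compass.
\end{them}

To state how close this is to being sufficient, let $\F_c$ be obtained by adding the linear term $c\sum_jy_j$ to every rule, where $c\in\R$. Define
\[
\gamma^*(\F)=\sup\{\gamma:\ \F\text{ obeys some layered compass with margin }\gamma\},
\]
with $\sup\emptyset=-\infty$. This number is defined by the rules alone and involves no network.

\begin{them}\label{thm2}
Let the rules of $\F$ be globally Lipschitz.
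\begin{enumerate}
\item[(i)] If $\F$ obeys a strict layered compass, it is an agreement protocol. On every admissible network the states converge exponentially to a common point.
\item[(ii)] $\F_c$ is an agreement protocol if $c>-\gamma^*(\F)$, and it is not one if $c<-\gamma^*(\F)$.
\end{enumerate}
Hence $\F_{-c}$ is an agreement protocol for some $c>0$ if and only if $\F$ obeys a strict layered compass.
\end{them}

Part (i) extends \cite[Theorem~1]{MSJ} within the present class of rules, and its proof uses the same propagation along the graph. The necessity statements are the main content. At the threshold either behavior can occur. For $d=1$, the rules $\sum_j\tanh y_j$ and $0$ both have $\gamma^*=0$. The first is an agreement protocol by \cite{LFM}, and the second is not.

The next result explains what the layers mean.

\begin{them}\label{thm3}
Let Assumption~\ref{as:track} hold. There is a constant $C$ such that $D(x(t))\le C\,D(x(0))$ for all solutions on all admissible networks, of all sizes, if and only if $\F$ obeys a compass with one layer.
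\end{them}

Two examples show that neither the layers nor the non-rectangular compasses can be omitted.

\medskip\noindent{\bf Example 1.} Let $d=2$ and $f(y)=J\sum_jy_j$ with $J=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. This rule obeys the compass $U_1=\{\pm(0,1)\}$, $U_2=\{\pm(1,0)\}$ with margin $1$, so it is an agreement protocol. A safe direction must be an eigenvector of $J^\top$, so $S=U_1$. Hence one layer is not enough, and the overshoot is unbounded.

\medskip\noindent{\bf Example 2.} Identify $\R^2$ with $\mathbb C$, and let $f(y)=\sum_j(1+\mathrm i\varepsilon\varphi(\arg y_j))y_j$ with $\varphi(\theta)=1+2\sin3\theta$ and $\varepsilon>0$. For $u=\exp(\mathrm i\beta)$ and $y=\exp(\mathrm i\theta)$,
\[
\ip{u}{f_1(y)}=\cos(\theta-\beta)-\varepsilon\varphi(\theta)\sin(\theta-\beta).
\]
Taking $\theta=\beta-\pi/2$ shows that a safe direction has $\cos3\beta\le-1/2$. So no two safe directions are opposite, and no hyperrectangle condition holds in any coordinates. For the three directions with $\cos3\beta=-1$, the product $\varphi(\theta)\sin(\theta-\beta)$ is positive near $\theta=\beta\pm\pi/2$. For small $\varepsilon$ they therefore form a triangular compass with margin $1/2$, and $f$ is an agreement protocol.

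\medskip
One might expect a slight violation of the compass condition to matter only in very large networks. For a broad class of protocols this is not so.

\begin{them}\label{thm4}
Let $\F$ and $\Delta$ be finite, and let $f_1(y)$ be a positive multiple of $y$ for all $f\in\F$ and $y\neq0$. If $\F$ obeys no layered compass, then it has a $1$-cycle, and a $\lambda$-cycle for some $\lambda>1$, with at most
\[
N=3d+\Delta+|\F|+1
\]
agents. Consequently, if the rules are also globally Lipschitz and achieve agreement on all admissible networks with at most $N$ agents, then $\F_c$ is an agreement protocol for every $c>0$.
\end{them}

\begin{remark}
The period and the dwell time of our cycles depend on the protocol, and we give no bounds on them. Directed interactions are essential. For example, let $f(y)=Q\sum_jy_j$, where $Q$ is a planar rotation through an angle in $(0,\pi/2)$. This rule has no safe direction. On undirected networks, however, it keeps the centroid fixed and does not increase $\sum_i\|x_i\|^2$, so no $\lambda$-cycle with $\lambda>1$ is undirected.
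\end{remark}

\subsection{Mismatched compasses}

An agent that runs the rule $f$ in a frame rotated by $Q\in SO(d)$ implements $f^Q(y)=Qf(Q^{-1}y_1,\dots,Q^{-1}y_k)$. We say that $f$ \emph{tolerates} the error $\theta\in[0,\pi]$ if
\[
\mathcal M_\theta(f)=\{f^Q:\ \angle(Qv,v)\le\theta\text{ for all }v\neq0\}
\]
is an agreement protocol.

\begin{cor}\label{cor1}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] If $f$ tolerates $\theta$, the origin lies in the convex hull of the centers of the spherical caps of radius $\theta$ contained in $S(\{f\})$. In particular, a rule whose safe set has empty interior in the sphere tolerates no positive error.
\item[(ii)] A rule that violates the convex hull condition tolerates no error $\theta\ge\pi/2$. If $\Delta\ge d$, then every $\theta<\pi/2$ is tolerated by some such rule.
\end{enumerate}
\end{cor}

\noindent{\bf Example 3.} Let $d=3$ and $\Delta=2$, and let $f(y)$ be the center of the axis-aligned bounding box of $\{0,y_1,\dots,y_k\}$. This is the continuous-time version of the componentwise midpoint rule of \cite{CFN}. It satisfies the strict hyperrectangle condition of \cite{MSJ}, so it achieves exponential agreement when the compasses are exact.

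Let $u$ have no zero coordinate, and let $v_m$ be the $m$th coordinate vector divided by $u_m$. Place an agent at $v_1$ and its neighbors at $v_2,v_3$; this is a rescaling of a configuration used in \cite{CFN}. Then $\ip{u}{y_j}=0$, while
\[
\ip{u}{f(y)}=\ip{u}{\tfrac12(v_1+v_2+v_3)-v_1}=\tfrac12 .
\]
So the safe directions lie in the union $\Sigma$ of the three coordinate great circles. For a generic rotation $Q_1$ the set $\Sigma\cap Q_1\Sigma$ is finite, and for a generic $Q_2$ it misses $Q_2\Sigma$. Both rotations can be arbitrarily close to the identity. The protocol $\{f,f^{Q_1},f^{Q_2}\}$ then has no safe direction. Its rules are homogeneous and have $f_1(y)=y/2$. By Theorem~\ref{thm4}, some periodic network of at most $15$ agents, with a complete joint graph, has an exponentially diverging solution.

\subsection{Cooperative--antagonistic networks}

In a signed network \cite{Altafini,MSJ}, agent $i$ applies its rule to the vectors $s_{ij}x_j-x_i$, where $s_{ij}=\pm1$. We call the network \emph{structurally balanced} if $s_{ij}=s_is_j$ for fixed signs $s_1,\dots,s_n$. A protocol achieves \emph{bipartite agreement} if the variables $s_ix_i$ satisfy Definition~\ref{def:agree} on every admissible, structurally balanced network.

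\begin{cor}\label{cor2}
A protocol that achieves bipartite agreement obeys a layered compass of the form $U_l=\{\pm u_l\}$, $l=1,\dots,d$, for an orthonormal basis $u_1,\dots,u_d$. For globally Lipschitz rules, a strict compass of this form is sufficient for bipartite agreement.
\end{cor}

Antagonism thus singles out the hyperrectangle of \cite{MSJ}, in layered form. In particular, the agreement protocol of Example~2 does not achieve bipartite agreement.

\section{Multi-agent Systems without Compasses}\label{sec:without}

In this section we prove Theorems~\ref{thm1} and~\ref{thm3}. Assumption~\ref{as:track} holds throughout. We first show that a large ball of agents can expand when $0\notin\co S$. We then show that finitely many agents can repeat this expansion, correcting their errors each time.

\subsection{Reachable set}

In a \emph{step}, one agent moves with a fixed list for a given time while all other agents rest. If its list is $(j)$, we say that it \emph{pursues} $j$. A \emph{program} is a finite sequence of steps. The set of initial states and durations for which a program has a solution is open, and the final state depends continuously on them. A pursuit is defined for all times. It converges to its target uniformly on compact sets of initial states, by global asymptotic stability \cite[Chapter~4]{Khalil}.

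For nonempty $K\subset\R^d$, consider all programs with any finite number of agents, with any rules from $\F$, started at points of $K$. Let $\Reach(K)$ be the closure of the set of final positions of these agents. Clearly $K\subset\Reach(K)$ and $\Reach(K+b)=\Reach(K)+b$.

\begin{lem}\label{lem:idem}
If $K'\subset\Reach(K)$, then $\Reach(K')\subset\Reach(K)$.
\end{lem}

\begin{proof}
Take a program whose agents start at $z_1,\dots,z_m\in K'$. For each $i$, a separate group of agents started in $K$ can leave one of its members arbitrarily close to $z_i$. A further agent, started in $K$ and having the rule required at $z_i$, then pursues that member and also comes arbitrarily close to $z_i$. Run these groups one after another, and then run the given program with the further agents. The claim follows by continuity.
\end{proof}

\subsection{Growth at the boundary}

A \emph{pattern} is a finite family of points $Y=\{y_0,y_1,\dots,y_k\}$, with a rule $f\in\F$, such that an agent with rule $f$, started at $y_0$ and with resting neighbors at $y_1,\dots,y_k$, reaches the origin in finite time. By translation, agents placed at $z+Y$ can send an agent exactly to $z$.

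\begin{lem}\label{lem:pattern}
The set $S$ is closed. For each direction $u\notin S$ there is a pattern $Y$ with $\ip{u}{y}<0$ for all $y\in Y$.
\end{lem}

\begin{proof}
If $u\notin S$, there are $f$ and $y_1,\dots,y_k$ with $\ip{u}{y_j}\le0$ and $\ip{u}{f(y)}>0$. Subtracting a small multiple of $u$ from each $y_j$ makes all the inequalities strict. They then hold for nearby directions too, so $S$ is closed. Solve $\dot p=f(y_1-p,\dots,y_k-p)$ backward from $p(0)=0$. For small $\tau>0$, the point $y_0=p(-\tau)=-\tau f(y)+o(\tau)$ satisfies $\ip{u}{y_0}<0$.
\end{proof}

\begin{lem}\label{lem:growth}
Let $e\in\R^d$ and $\alpha\in\R$ satisfy $\ip{e}{u}+\alpha<0$ for all $u\in S$. Then there are $R_0,\eta>0$ such that
\[
B(\eta e,R+\eta\alpha)\subset\Reach(B(0,R))\qquad\text{for all }R\ge R_0 .
\]
\end{lem}

\begin{proof}
The set $U$ of directions with $\ip{e}{u}+\alpha\ge0$ is compact and misses $S$. By Lemma~\ref{lem:pattern} and compactness, there are $0<c\le\rho$ such that every $u\in U$ has a pattern $Y$ with $\ip{u}{y}\le-c$ and $\|y\|\le\rho$ for all $y\in Y$. Put $R_0=\rho^2/c$, and choose $\eta>0$ with $\eta(\|e\|+|\alpha|)\le c/2$.

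Let $z\in B(\eta e,R+\eta\alpha)$ with $\|z\|>R\ge R_0$, and put $u=z/\|z\|$. Then
\[
R<\|z\|=\ip{u}{z}\le R+\eta(\ip{e}{u}+\alpha).
\]
Hence $u\in U$ and $\|z\|\le R+c/2$. For $y$ in the pattern of $u$,
\[
\|z+y\|^2\le\|z\|^2-2c\|z\|+\rho^2\le\|z\|^2-c\|z\|\le(\|z\|-c/2)^2\le R^2 .
\]
So $z+Y\subset B(0,R)$, and $z\in\Reach(B(0,R))$.
\end{proof}

\subsection{Steering in the interior}

The next lemma removes errors. A moving agent, the \emph{scout}, can be placed as accurately as we wish by means of resting \emph{anchors} whose own positions are only roughly correct.

\begin{lem}\label{lem:steer}
Fix $g\in\F$ and $R\ge1$. There are a finite set $A\ni0$ with $|A|\ge2$, and a number $\delta\in(0,1/2]$ less than half the smallest distance in $A$, with the following property. Let anchors rest at points $x_a\in B(a,2\delta)$, $a\in A$, and let a scout with rule $g$ start in $B(0,2R)$. For every $z\in B(0,R)$ and $\varepsilon>0$, a fixed finite sequence of pursuits of anchors, whose durations depend continuously on the initial positions, leaves the scout within $\varepsilon$ of $z$.
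\end{lem}

\begin{proof}
For every direction $w$ there is $y$ with $\ip{w}{g_1(y)}>0$. Otherwise $\ip{w}{y(t)}$ would be nondecreasing along $\dot y=-g_1(y)$, and the solution from $w$ could not tend to $0$. By compactness of the set of pairs $(p,w)$ with $p\in B(0,4R)$, there are a finite set $A$ and $c,\delta>0$ such that each such pair has some $a\in A$ with
\begin{equation}\label{eq:anchor}
\ip{w}{g_1(x-p)}\ge c\qquad\text{for all }x\in B(a,2\delta).
\end{equation}
We may enlarge $A$ and decrease $\delta$ to meet the other requirements.

Let the scout be at $p\in B(z,3R)\subset B(0,4R)$, and put
\[
\kappa_a=\max\{0,\ip{z-p}{g_1(x_a-p)}\}.
\]
In one \emph{round}, the scout pursues each anchor $a$ in turn for the time $h\kappa_a$. These durations are continuous in the positions, and $\kappa_a=O(\|p-z\|)$. Since $g_1$ is Lipschitz on bounded sets, the new position is
\[
p^+=p+h\sum_a\kappa_a g_1(x_a-p)+O(h^2\|p-z\|^2),
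\]
uniformly for small $h$. By \eqref{eq:anchor}, $\sum_a\kappa_a^2\ge c^2\|p-z\|^2$. Therefore, for some constant $C$,
\[
\|p^+-z\|^2\le\|p-z\|^2-2h\sum_a\kappa_a^2+Ch^2\|p-z\|^2\le(1-2hc^2+Ch^2)\|p-z\|^2 .
\]
For a small fixed $h$, the last factor is less than one. The scout thus ends each round in $B(z,3R)$, and a fixed number of rounds suffices.
\end{proof}

\subsection{Closing the cycle}

\begin{pro}\label{pro:cycle}
If $0\notin\co S$, then $\F$ has a $\lambda$-cycle for every $\lambda>0$.
\end{pro}

\begin{proof}
We divide the proof into three steps.

\noindent{\it (Step I).} Take $e$ from Lemma~\ref{lem:convex}(i), and apply Lemma~\ref{lem:growth} with $\alpha=1$. Fix $R\ge\max\{R_0,1\}$. By Lemma~\ref{lem:idem} and translation invariance,
\[
B(m\eta e,R+m\eta)\subset\Reach(B(0,R))\qquad\text{for all }m\in\mathbb N .
\]
Take $g$, $A$ and $\delta$ as in Lemma~\ref{lem:steer}. For large $m$ and $b=m\eta e$ we have $\lambda A+b\subset\Reach(B(0,R))$.

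Hence there is a program $\mathcal P$ for finitely many \emph{workers} $\omega$, started at points $z_\omega\in B(0,R)$, that leaves for each $a\in A$ some worker $\omega(a)$ within $\lambda\delta/4$ of $\lambda a+b$. By continuity there is $\varepsilon\in(0,1]$ such that, if each worker starts within $\varepsilon$ of $z_\omega$, the program still has a solution and $\omega(a)$ ends within $\lambda\delta/2$ of $\lambda a+b$.

\noindent{\it (Step II).} The network consists of the workers, a scout, and one anchor for each $a\in A$. The scout and the anchors have rule $g$. Let $X$ be the compact convex set of states in which anchor $a$ lies in $B(a,\delta)$ and all other agents lie in $B(0,\delta)$. From any $x\in X$, run the following phases.
\begin{enumerate}
\item Each agent pursues each other agent for a fixed positive time, so short that no agent moves by more than $\delta$ in total.
\item For each worker $\omega$ in turn, steer the scout to within $\varepsilon/2$ of $z_\omega$ by Lemma~\ref{lem:steer}. Then let $\omega$ pursue the scout to within $\varepsilon/2$.
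\item Run $\mathcal P$.
\item Each anchor $a$ pursues $\omega(a)$ to within $\lambda\delta/4$. Then the scout and the workers pursue anchor $0$ to within $\lambda\delta/4$.
\end{enumerate}
The positions at the start of each step range over a compact set. So all the pursuits outside the steering can be given fixed durations. The final state $\Phi(x)$ is therefore continuous in $x$. In it, anchor $a$ is within $\lambda\delta$ of $\lambda a+b$, and every other agent is within $\lambda\delta$ of $b$.

\noindent{\it (Step III).} The continuous map $x\mapsto\big((\Phi_i(x)-b)/\lambda\big)_i$ sends $X$ into itself. By Brouwer's theorem it has a fixed point $x^*$. Freeze all the durations at their values along the solution from $x^*$, and delete the steps of length zero. This gives a solution with $x_i(T)=\lambda x_i^*+b$. Its joint graph is complete by phase~1, and $D(x^*)>0$ by the choice of $\delta$.
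\end{proof}

\subsection{Invariant sets}

Let $\F$ obey a layered compass, and take weights $\mu_u$ for $U_l$ as in \eqref{eq:span}. Define
\begin{equation}\label{eq:V}
V_l(x)=\sum_{u\in U_l}\mu_u\max_i\ip{u}{x_i}=\sum_{u\in U_l}\mu_u\max_i\ip{u}{x_i-x_j},
\end{equation}
where $j$ is any agent. Each term of the second sum is nonnegative. By \eqref{eq:span}, $V_l$ is bounded above and below by positive multiples of the diameter of the projections of the states on $E_l$. The multiples do not depend on $n$.

\begin{lem}\label{lem:mono}
If all differences $x_i-x_j$ lie in $W_l$ during a time interval, then $V_l$ is nonincreasing on that interval.
\end{lem}

\begin{proof}
If $i$ maximizes $\ip{u}{x_i}$, then \eqref{eq:compass} gives $\ip{u}{\dot x_i}\le0$. So $D^+\max_i\ip{u}{x_i}\le0$ for every $u\in U_l$.
\end{proof}

\begin{lem}\label{lem:restrict}
Let $U\subset S$ positively span $E$. If all $y_j$ lie in $E^\perp$, then $f(y)\in E^\perp$ for every $f\in\F$.
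\end{lem}

\begin{proof}
We have $\ip{u}{f(y)}\le0$ for all $u\in U$. Now use the last part of \eqref{eq:span}.
\end{proof}

So $\F$ restricts to a protocol on $E^\perp$, whose solutions are solutions for $\F$. The restriction inherits Assumption~\ref{as:track}. Any layered compass that it obeys, preceded by the layer $(E,U)$, is obeyed by $\F$.

\subsection{Proof of Theorem \ref{thm1}}

We show by induction on $d$ that either (b) holds, or $\F$ obeys a layered compass with $|U_l|=\dim E_l+1$ for all $l$. Such a compass has $d+r\le2d$ directions.

If $0\notin\co S$, Proposition~\ref{pro:cycle} gives (b). Otherwise take $U$ and $E$ from Lemma~\ref{lem:convex}(ii). If $E=\R^d$, we have the compass. If not, apply the induction hypothesis to the restriction of $\F$ to $E^\perp$. It supplies either the cycles or the remaining layers.

Next suppose that $\F$ obeys a layered compass and has a $2$-cycle. Lemma~\ref{lem:mono} gives $2V_1(x(0))=V_1(x(T))\le V_1(x(0))$, so $V_1$ vanishes on $[0,T]$. All differences then lie in $W_2$, and the same argument applies to $V_2$, and so on. Thus $D(x(0))=0$, a contradiction. So (a) and (b) exclude each other.

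Finally, an agreement protocol satisfies Assumption~\ref{as:track} and has no $1$-cycle. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}

If there is a one-layer compass, $V_1$ is nonincreasing and comparable to $D$, which gives the bound.

Otherwise, Lemma~\ref{lem:convex}(iii) gives a direction $e$ with $\ip{e}{u}\le0$ on $S$. Fix $\varepsilon>0$ and apply Lemma~\ref{lem:growth} with $\alpha=-\varepsilon$. Choose $m$ with $m\eta\varepsilon\ge R_0$, and put $R=2m\eta\varepsilon$. The lemma can be applied $m$ times, because the radius stays at least $R/2\ge R_0$. By Lemma~\ref{lem:idem}, $m\eta e\in\Reach(B(0,R))$.

Add a resting agent at the origin to a program that nearly reaches this point. The initial diameter is at most $2R=4m\eta\varepsilon$, and the final diameter is at least $m\eta$, up to an arbitrarily small error. The switching extends to an admissible one by cycling through all arcs afterward. Hence $C\ge1/(4\varepsilon)$ for every $\varepsilon>0$, which is impossible. \hfill$\square$

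\section{Multi-agent Systems with Layered Compasses}\label{sec:with}

In this section we prove Theorem~\ref{thm2}. Let $\F$ obey a layered compass with margin $\gamma>0$, and fix an admissible network. Only finitely many maps $f_k$ occur in it. So there is $L>0$ with $\|f(y)-f(y')\|\le L\max_j\|y_j-y_j'\|$ for all of them, and solutions exist for all times.

\subsection{A comparison inequality}

Let $P_l$ be the orthogonal projection on $W_l$, and put
\[
\xi_l(t)=L\max_{i,j}\|(I-P_l)(x_i(t)-x_j(t))\| .
\]
Then $\xi_1=0$, and $\xi_l$ is at most a constant times $V_1+\dots+V_{l-1}$.

\begin{lem}\label{lem:comp}
Fix $u\in U_l$ and $s\ge0$. For $t\ge s$, let
\[
q_i(t)=\max_j\ip{u}{x_j(s)}+\int_s^t\xi_l-\ip{u}{x_i(t)} .
\]
Then $q_i\ge0$ and $\dot q_i\ge-Lq_i+\gamma\sum_{j\in\N_i(t)}q_j$.
\end{lem}

\begin{proof}
At a given time, take any $M\ge\max_j\ip{u}{x_j}$ and put $p_j=M-\ip{u}{x_j}$. The vectors $y_j'=P_l(x_j-x_i)-p_iu$ lie in $W_l$ and satisfy $\ip{u}{y_j'}=-p_j\le0$. They differ from $x_j-x_i$ by at most $p_i+\xi_l/L$. Applying \eqref{eq:compass} to $y'$ gives
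\[
\ip{u}{\dot x_i}\le Lp_i+\xi_l-\gamma\sum_{j\in\N_i(t)}p_j .
\]
This also holds when the list is empty. The choice $M=\max_j\ip{u}{x_j}$ shows that $D^+\max_j\ip{u}{x_j}\le\xi_l$, whence $q_i\ge0$. We may therefore choose $M$ so that $p_j=q_j(t)$, which gives the differential inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Put $H=n^2(T_c+2\tau_d)$, and split $[s,s+H]$ into $n^2$ equal blocks. In each block, the joint graph of the central interval of length $T_c$ has a root. Each arc of this graph is present during some interval of length $\tau_d$ inside the block. Some agent $i_0$ is a root for at least $n$ blocks, and $i_0$ does not depend on $u$.

By Lemma~\ref{lem:comp}, no $q_i$ decreases by more than the factor $\exp(-LH)$ within $[s,s+H]$. Moreover, if the arc $(j,i)$ is present and $q_j\ge a$ during an interval of length $\tau_d$, then $q_i\ge\gamma\tau_d\exp(-L\tau_d)a$ at its end. Put
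\[
\beta=\exp(-LH)\min\{1,\gamma\tau_d\exp(-L\tau_d)\}.
\]
Initially the set $\{i_0\}$ has $q_i\ge\beta q_{i_0}(s)$ on all of $[s,s+H]$. In each block rooted at $i_0$, some arc leaves the set of agents already bounded, unless that set is everything. This adds one agent to the set for the remaining time, at the cost of a factor $\beta$. Hence $q_i(s+H)\ge\beta^nq_{i_0}(s)$ for all $i$.

Multiply by $\mu_u$ and sum over $u\in U_l$. By \eqref{eq:V}, the weighted sum of the numbers $q_{i_0}(s)$ is $V_l(x(s))$. We obtain
\[
V_l(x(s+H))\le(1-\beta^n)V_l(x(s))+\int_s^{s+H}\xi_l .
\]
Also $V_l(x(t))\le V_l(x(s))+\int_s^t\xi_l$ for $t\ge s$, because $q_i\ge0$. Induction on $l$ now gives $D(x(t))\le C\exp(-\kappa t)D(x(0))$, with $C,\kappa>0$ independent of $x(0)$. Taking $y=0$ in \eqref{eq:compass} for every layer shows that $f(0)=0$. So $\|\dot x_i\|\le LD(x)$, and the states converge exponentially to a common point. This proves (i).

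For (ii), note that $\F$ obeys a compass with margin $\gamma$ if and only if $\F_c$ obeys it with margin $\gamma+c$. If $c>-\gamma^*(\F)$, then $\F_c$ obeys a strict compass and (i) applies. If $\F_c$ is an agreement protocol, it obeys a compass by Theorem~\ref{thm1}, so $\gamma^*(\F)\ge-c$. The last assertion follows. \hfill$\square$

\section{Small Networks}\label{sec:small}

In this section we prove Theorem~\ref{thm4}, and we assume its hypotheses. A pursuing agent now moves along the segment toward its target and converges to it, so Assumption~\ref{as:track} holds. It can cover any fraction in $[0,1)$ of the distance in finite time.

The construction of Section~\ref{sec:without} expands a ball, which takes many agents. Here we expand a simplex instead. A facet with an unsafe normal can be pushed outward by a pattern. A face of one lower dimension can be pushed by keeping one extra agent and swinging it around that face. Each codimension thus costs one agent, and we eventually reach the vertices.

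\subsection{Exact placement}

\begin{lem}\label{lem:place}
If $z$ is interior to the convex hull of some resting agents, then any other agent can be moved from any position exactly to $z$.
\end{lem}

\begin{proof}
Let the agent be at $p$ and the resting agents at $x_1,\dots,x_m$. As $z$ is interior, it is a convex combination $\nu_0p+\sum_j\nu_jx_j$ with $\nu_0>0$. For $j=1,\dots,m$, pursue $x_j$ for the fraction $\nu_j/(\nu_0+\dots+\nu_j)<1$ of the distance.
\end{proof}

\subsection{Moving a vertex}

From now on, $K$ and $K'$ denote nonempty, bounded, open, convex sets. Let
\[
K\vee q=\{(1-t)z+tq:\ z\in K,\ 0\le t<1\},
\]
which is the interior of $\co(K\cup\{q\})$. We define sets $G_m(K)\supset K$ recursively.
\begin{itemize}
\item $G_0(K)$ consists of $K$ and of the points $z$ for which there are a pattern $Y$, a number $s>0$ and a point $z_0\in K$ with $z_0+sY\subset K$ and $z+sY\subset K$.
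\item $G_{m+1}(K)$ consists of the last points of all finite chains $q_0,q_1,\dots$ with $q_0\in K$ and $q_{i+1}\in G_m(K\vee q_i)$.
\end{itemize}

\begin{lem}\label{lem:G}
\begin{enumerate}
\item[(i)] $G_m$ is monotone, and it commutes with translations and positive dilations.
\item[(ii)] If $z\in G_m(K)$, there is a compact $C\subset K$ such that $z\in G_m(K')$ whenever $K'\supset C$.
\item[(iii)] $G_m(K)$ is open. If $z\in G_m(K)$, $p\in\overline K$ and $0<t\le1$, then $(1-t)p+tz\in G_m(K)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows by induction from the definitions. Part (ii) is clear for $m=0$. For the induction step, take a chain ending at $z$, with compact sets $C_i\subset K\vee q_i$ given by the induction hypothesis. Exhaust $K$ by increasing open convex sets $K_\nu$ with $\overline{K_\nu}\subset K$. The open sets $K_\nu\vee q_i$ increase to $K\vee q_i$. So for large $\nu$ we have $q_0\in K_\nu$ and $C_i\subset K_\nu\vee q_i$ for all $i$. Take $C=\overline{K_\nu}$.

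By (ii), $z\in G_m(K+v)$ for all small $v$, so (i) gives openness. The last claim follows from (i) and the inclusion $(1-t)p+tK\subset K$.
\end{proof}

Suppose that $0\notin\co S$. Then
\[
\Gamma=\{e\in\R^d:\ \ip{e}{u}<0\text{ for all }u\in S\}
\]
is open and nonempty.

\begin{lem}\label{lem:swing}
Let $1\le j\le d$. Let $p\in\overline K$, and let $Z$ be a subspace of codimension $j$ such that $p+v\in\overline K$ for all small $v\in Z$. Then, for each $e\in\Gamma$, we have $p+\eta e\in G_{j-1}(K)$ for all small $\eta>0$.
\end{lem}

\begin{proof}
We use induction on $j$.

\noindent{\it (Step I: facets).} Let $j=1$. The case $p\in K$ is trivial. Otherwise $p+Z$ supports $K$; let $u$ be its outer unit normal. By convexity, $p+sy\in K$ whenever $\ip{u}{y}<0$ and $s>0$ is small. This settles the case $\ip{u}{e}<0$. If $\ip{u}{e}\ge0$, then $u\notin S$. Take a pattern $Y$ for $u$ from Lemma~\ref{lem:pattern}, and fix $s>0$ with $p+sY\subset K$. Any $z_0\in K$ near $p$, together with $z=p+\eta e$ for small $\eta$, then meets the definition of $G_0(K)$.

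\noindent{\it (Step II: turning a ray).} Assume the lemma for $j$, and let $Z$ have codimension $j+1\ge2$. Define the cones
\[
\Omega=\{w:\ p+sw\in G_j(K)\text{ for some }s>0\},\qquad
\mathcal T=\{w:\ p+sw\in K\text{ for some }s>0\}.
\]
By Lemma~\ref{lem:G}(iii), ``some $s$'' may be replaced by ``all small $s$''. So we must show that $\Gamma\subset\Omega$. The cone $\mathcal T$ is open, nonempty and contained in $\Omega$. Taking midpoints in Lemma~\ref{lem:G}(iii) gives $\Omega+\mathcal T\subset\Omega$. Since $\mathcal T$ is open,
\begin{equation}\label{eq:absorb}
\overline\Omega+\mathcal T\subset\Omega .
\end{equation}
We claim that
\begin{equation}\label{eq:turn}
w\in\overline\Omega\setminus Z,\ \ e'\in\Gamma\quad\Longrightarrow\quad w+\eta e'\in\Omega\ \text{ for all small }\eta>0 .
\end{equation}
The closure of $K\vee(p+w)$ contains $p+w/2+v$ for all small $v\in Z+\R w$. This subspace has codimension $j$. By the induction hypothesis, for every small $\eta>0$,
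\[
p+\tfrac12(w+\eta e')\in G_{j-1}(K\vee(p+w)).
\]
Fix such an $\eta$. A compact subset of $K\vee(p+w)$ lies in $K\vee(p+w')$ for all $w'$ near $w$. So by Lemma~\ref{lem:G}(ii) we may replace $w$ on the right by some $w'\in\Omega$. Choose $s\in(0,1]$ with $q=p+sw'\in G_j(K)$. The dilation with center $p$ and ratio $s$ maps $K\vee(p+w')$ into $K\vee q$. Hence
\[
p+\tfrac s2(w+\eta e')\in G_{j-1}(K\vee q)\subset G_j(K),
\]
where the inclusion is obtained by extending a chain that ends at $q$. This proves \eqref{eq:turn}.

\noindent{\it (Step III: reaching $e$).} Let $e\in\Gamma\setminus Z$. The subspace $Z+\R e$ is proper, so there is $w_0\in\mathcal T\setminus(Z+\R e)$ so small that $e'=e-w_0\in\Gamma$. The segment $w_0+te'$, $0\le t\le1$, joins $w_0$ to $e$ and avoids $Z$. The set of $t\in[0,1]$ with $w_0+te'\in\overline\Omega$ is closed and contains $0$. By \eqref{eq:turn} it contains a right neighborhood of each of its points $t<1$. Hence $e\in\overline\Omega$.

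As $\Gamma\setminus Z$ is dense in $\Gamma$, we get $\Gamma\subset\overline\Omega$. Finally, any $e\in\Gamma$ equals $(e-w_0)+w_0$ for a small $w_0\in\mathcal T$ with $e-w_0\in\Gamma$. So $e\in\Omega$ by \eqref{eq:absorb}.
\end{proof}

\subsection{Realization by agents}

The definition of $G_0$ rescales patterns, which a non-homogeneous rule does not allow. We make up for this by enlarging the whole configuration. A \emph{pool} consists of $\Delta$ agents with arbitrary rules and one further agent for each rule in $\F$. It is large enough to run any pattern.

\begin{lem}\label{lem:real}
Let $z\in G_m(K)$. The following holds for all large $\Lambda$. Suppose that $\Lambda K$ lies in the convex hull of some resting agents. Then a program that moves only a pool and $m+1$ further agents, called markers, all from arbitrary positions, leaves a prescribed marker exactly at $\Lambda z$.
\end{lem}

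\begin{proof}
By Lemma~\ref{lem:place}, while one agent rests at $\Lambda q$, any other available agent can be placed anywhere in $\Lambda(K\vee q)$.

Let $m=0$. The case $z\in K$ is immediate. Otherwise take $Y$, $s$ and $z_0$ from the definition of $G_0$. By convexity and compactness, there is $\varepsilon>0$ with $q+sY+B(0,\varepsilon)\subset K$ for all $q$ in the segment $[z_0,z]$. Let $\Lambda\ge1/s$, and place the marker at $\Lambda z_0$.

Suppose that the marker is at $\Lambda q$ with $q\in[z_0,z]$. Contracting the last inclusion toward $q$ by the ratio $1/(\Lambda s)$ gives
\[
\Lambda q+Y+B(0,\varepsilon/s)\subset\Lambda(K\vee q).
\]
Let $v$ have length $\varepsilon/s$ and the direction of $z-z_0$. We can place pool agents at $\Lambda q+v+Y$, and the pattern sends one of them to $\Lambda q+v$. Since $z_0\in K$, the marker can then be placed at $\Lambda q+tv$ for any $t\in[0,1)$. Finitely many repetitions bring it to $\Lambda z$.

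Assume the lemma for $m$, and let $q_0,q_1,\dots$ be a chain for $z\in G_{m+1}(K)$. Place the prescribed marker at $\Lambda q_0$. Suppose that it is at $\Lambda q_i$. By openness, $q'=q_{i+1}+\varepsilon(q_{i+1}-q_0)$ lies in $G_m(K\vee q_i)$ for some $\varepsilon>0$. Count the prescribed marker among the resting agents. By the induction hypothesis, one of the other $m+1$ markers can be brought to $\Lambda q'$. Since $q_{i+1}\in K\vee q'$, the prescribed marker can then be placed at $\Lambda q_{i+1}$. The chain is finite, so only finitely many lower bounds on $\Lambda$ arise.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

The hypotheses pass to the restrictions of Lemma~\ref{lem:restrict}, and $N$ does not increase. As in the proof of Theorem~\ref{thm1}, we may therefore assume that $0\notin\co S$.

Let $K$ be the interior of a simplex with vertices $v_0,\dots,v_d$ and centroid $0$. Take $e\in\Gamma$, and take $\varepsilon>0$ with $e+\varepsilon v_i\in\Gamma$ for all $i$. Lemma~\ref{lem:swing} with $j=d$ gives $\eta>0$ such that
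\[
\mu v_i+\eta e\in G_{d-1}(K),\qquad i=0,\dots,d,\qquad\text{where }\mu=1+\eta\varepsilon>1 .
\]
Fix $\alpha\in(1,\mu)$ and any $\lambda\in[1,\mu/\alpha)$. Take $\Lambda$ large enough for Lemma~\ref{lem:real} at these $d+1$ points, and put $b=\Lambda\eta e$.

The network has $d+1$ anchors, $d+1$ output agents, $d-1$ further markers and a pool. That is $3d+\Delta+|\F|+1$ agents. The anchors start at $\Lambda\alpha v_i$, and all the others start at $0$. Run the following phases.
\begin{enumerate}
\item Each agent pursues each other agent for a positive time, so short that the convex hull of the anchors still contains $\Lambda K$.
\item For each $i$, bring the $i$th output agent to $\Lambda\mu v_i+b$. This is possible by Lemma~\ref{lem:real}, with that agent and the $d-1$ further markers as the $d$ markers.
\item The interior of the convex hull of the output agents is now $\Lambda\mu K+b$. It contains the points $\lambda\Lambda\alpha v_i+b$, because $\lambda\alpha<\mu$. Place the anchors at these points.
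\item Place all the other agents at $b$, which is interior to the convex hull of the anchors.
\end{enumerate}
This is a $\lambda$-cycle. For the last assertion of the theorem, agreement on networks with at most $N$ agents excludes such a $1$-cycle. So $\gamma^*(\F)\ge0$, and Theorem~\ref{thm2} applies. \hfill$\square$

\section{Mismatched and Cooperative--antagonistic Systems}\label{sec:cor}

\subsection{Proof of Corollary \ref{cor1}}

A direction $u$ is safe for $f^Q$ exactly when $Q^{-1}u$ is safe for $f$. As $Q$ ranges over the allowed rotations, $Q^{-1}u$ fills the cap of radius $\theta$ around $u$. So $S(\mathcal M_\theta(f))$ is the set of centers in (i). By Theorem~\ref{thm1} it contains a first layer $U_1$, and $0\in\co U_1$. This proves (i).

If $f$ violates the convex hull condition, it has an unsafe direction $u_0$. For $\theta\ge\pi/2$, all the centers then lie in the open half-space $\ip{u}{u_0}<0$. So $f$ does not tolerate $\theta$, by (i).

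Now let $\theta<\pi/2$. Fix a direction $u_0$ and $\alpha>0$ with $\alpha+\theta<\pi/2$. Define the globally Lipschitz rule
\[
f(y)=\sum_jy_j+\psi(y)u_0,\qquad
\psi(y)=\min_{\alpha\le\angle(u,u_0)\le\pi/2}\ \max\{0,\ip{u}{y_1},\dots,\ip{u}{y_k}\},
\]
where the minimum is over directions. Suppose that $\angle(u,u_0)\ge\alpha$ and $\ip{u}{y_j}\le0$ for all $j$. Then either $\psi(y)=0$ or $\ip{u}{u_0}<0$, so $\ip{u}{f(y)}\le\sum_j\ip{u}{y_j}$. Hence every rule in $\mathcal M_\theta(f)$ satisfies \eqref{eq:compass} with $\gamma=1$ for all directions with $\angle(u,u_0)\ge\alpha+\theta$. These directions lie in no closed half-space through the origin, so finitely many of them positively span $\R^d$. By Theorem~\ref{thm2}, $f$ tolerates $\theta$.

Finally, let $y_1,\dots,y_d$ be the vertices of a regular simplex centered at $0$ in $u_0^\perp$. Then $\psi(y)>0$, and $f(y)=\psi(y)u_0$ is not in the cone generated by the $y_j$. \hfill$\square$

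\subsection{Proof of Corollary \ref{cor2}}

We use the gauge transformation $z_i=s_ix_i$ of \cite{Altafini}. It gives
\[
\dot z_i=s_if^i\big((s_i(z_j-z_i))_{j\in\N_i(t)}\big).
\]
So the structurally balanced networks of $\F$ correspond exactly to the networks \eqref{eq:sys} of the protocol
\[
\F^\pm=\F\cup\{y\mapsto-f(-y):\ f\in\F\}.
\]
Thus $\F$ achieves bipartite agreement if and only if $\F^\pm$ is an agreement protocol.

In that case Theorem~\ref{thm1} gives a safe direction $u_1$ for $\F^\pm$, and $-u_1$ is safe by symmetry. By Lemma~\ref{lem:restrict}, $\F^\pm$ restricts to an agreement protocol on $u_1^\perp$ with the same symmetry. Induction gives $u_2,\dots,u_d$. Conversely, if $\F$ obeys a strict compass with $U_l=\{\pm u_l\}$, then so does $\F^\pm$, and Theorem~\ref{thm2} applies. \hfill$\square$

\section{Conclusions}\label{sec:concl}

Memoryless, locally Lipschitz relative-state protocols were studied over directed switching networks of arbitrary size. Stable agreement on all admissible networks was shown to require a layered compass. For globally Lipschitz rules, a strict layered compass is equivalent to agreement with a positive gain margin. For finitely many rules with bounded in-degree and straight pursuit, the absence of a layered compass is exposed by a network of linear size. The compass condition of \cite{MSJ} is therefore, up to its shape and its layers, the only way to obtain agreement in this class.

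We have not characterized agreement at the threshold $\gamma^*=0$, and we do not know whether Theorem~\ref{thm4} holds without straight pursuit. Controllers with memory, discrete-time rules and undirected networks are also left for future work.

\end{document}
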